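\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\home}{home}
\DeclareMathOperator{\dest}{dest}
\DeclareMathOperator{\cut}{cut}

\title{Recurrent Submodular Welfare under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

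\begin{document}
\maketitle

\begin{abstract}
In blocking bandits, an arm that is played cannot be used again until a fixed delay has passed. Papadigenopoulos and Caramanis gave $(1-\frac1e)$-approximations for two combinatorial versions of the planning problem: submodular rewards with no constraint, and linear rewards under a matroid constraint. They asked what happens when submodular rewards and constraints are present together. We show that, when all delays are at least $d$, the best polynomial-time ratio for general matroids lies between $1-\frac1e-5d^{-1/3}$ and $1-\frac1e-\omega(\frac1d)$, unless $\mathrm{NP}=\mathrm{RP}$. Thus $1-\frac1e$ is the exact limit for long delays, but it cannot be reached for any $d$, and the joint problem is strictly harder than each of its parts. For cardinality constraints we obtain the optimal ratio $1-\frac1e-\epsilon$ with arbitrary delays. For any matroid and any delays we obtain $0.468$. Our main tool is a rounding theorem: any $w$ disjoint independent sets of a matroid can be reshuffled so that, for every monotone submodular function, each new set is in expectation almost as valuable as a random $\frac1w$-sample of their union.
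\end{abstract}

\section{Introduction}

Many repeated selection problems involve resources that must rest between uses. The {\em blocking bandits} model of Basu et al.~\cite{BSSS19} describes this by giving each arm a delay. Its planning problem is nontrivial even when all rewards are known, and the ratio achievable in planning is the benchmark against which efficient learning algorithms are measured.

Papadigenopoulos and Caramanis~\cite{PC21} introduced two versions in which several arms are played at once. In {\em Recurrent Submodular Welfare} (RSW), any set of available arms can be played and the reward is monotone submodular. In {\em Matroid Blocking Bandits} (MBB), the set must be independent in a matroid and the reward is linear. They approximate both within $1-\frac1e$ by {\em interleaved scheduling}, which offers each arm periodically, starting from an independent random offset. They leave open the study of RSW under additional constraints. For matroids, this is the common generalization of their two planning problems.

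\begin{problem}[Matroid Recurrent Submodular Welfare (MRSW)]
We are given a set $\A$ of $k$ arms with positive integer delays $d_i$, a matroid $\M$ on $\A$, and a monotone submodular function $f:2^{\A}\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$. A {\em schedule} is a sequence $(A_t)$ of independent sets in which any two rounds that contain arm $i$ are at least $d_i$ apart. The goal is to maximize $\sum_{t\in[T]}f(A_t)$ over an unknown horizon $T$.
\end{problem}

For example, a service may show a slate of items every day. The layout of the slate is a matroid constraint, its value is the coverage of the user's interests, and the delays prevent repetition.

The problem has three ingredients: submodularity, a matroid, and blocking. Any two of them admit the ratio $1-\frac1e$~\cite{CCPV11,PC21}. With all three, the argument of~\cite{PC21} breaks down, because the value of the best independent subset of the offered arms is no longer submodular. The standard remedy is to solve the multilinear relaxation, sample by interleaved scheduling, and apply contention resolution~\cite{CVZ14} in each round. This pays the factor $1-\frac1e$ twice and gives about $0.3996$. Is the second loss necessary?

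We show that some second loss is necessary, that it vanishes for every matroid as the delays grow, and that it can be made arbitrarily small for cardinality constraints.

\subsection{Related Work}

Planning with delays goes back to periodic scheduling with vacations~\cite{SST09}. Kleinberg and Immorlica~\cite{KI18} introduced interleaved rounding for recharging bandits, and gave an approximation scheme that treats frequent and rare arms separately. Later work covers several plays per round~\cite{PCS22}, and general independence systems with stochastic delays~\cite{APBCS21}. In these works the reward of a round is additive over arms. We know of no earlier result on MRSW beyond the standard combination described above.

If all delays and the horizon equal $w$, then MRSW is Submodular Welfare~\cite{Von08} with $w$ identical players whose bundles must be independent. This is a problem with two matroid constraints, for which Lee, Sviridenko and Vondr\'ak~\cite{LSV10} obtain $\frac12-\epsilon$. For one matroid, pipage and swap rounding preserve the multilinear extension~\cite{CCPV11,CVZ10}, but they produce a single set, and we need many disjoint ones. Our rounding builds on two earlier ideas. The first is to cut the exchange paths between two solutions into short pieces~\cite{LSV10,CVZ11}. The second is the Poisson swap process of Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS26}, which is analyzed through the multilinear extension at a scaled copy of the current set (see also~\cite{FW14}). We also need offline contention resolution for $w$-fold matroid unions. Yan~\cite{Yan11} treats uniform matroids, and Alon et al.~\cite{AGP24} give an online scheme with loss $O(\sqrt{\log w/w})$.

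Our lower bound uses hidden partitions in the manner of~\cite{MSV08,Von13}. It also needs scheduling instances that lose an unbounded number of slots per period. Fetik~\cite{Fet26} recently showed that such a loss, measured against the density bound, occurs in pinwheel scheduling. We need it as a computational gap, and use a different construction.

\subsection{Our Contributions}

We access $f$ and $\M$ through value and independence oracles. Let $\OPT(T)$ be the optimal reward over $T$ rounds and let $d_{\max}=\max_i d_i$. An {\em $\alpha$-approximation} is a randomized algorithm that produces $T$ rounds in expected time polynomial in $T$ and the input size, with expected reward at least $\alpha\OPT(T)-\mathrm{poly}(k,d_{\max})f(\A)$. In all our algorithms the additive term is $d_{\max}f(\A)$, of the same order as in~\cite{PC21}.

\begin{theorem}\label{thm:long}
For every matroid, MRSW with all delays at least $d$ has a $(1-\frac1e-5d^{-1/3})$-approximation. The running time is polynomial in $d$ as well.
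\end{theorem}

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$. For every $K>0$ and every sufficiently large $d$, MRSW with all delays at least $d$ has no $(1-\frac1e-\frac Kd)$-approximation, even for graphic matroids and $d_{\max}=O_K(d)$. In particular, there is an absolute $\delta>0$ such that MRSW has no $(1-\frac1e-\delta)$-approximation.
\end{theorem}

The algorithm for Theorem~\ref{thm:long} offers an arm to a block of $w$ rounds instead of a single round. Almost all arms offered to a block can be packed into $w$ independent sets. For linear rewards this would be enough. For submodular rewards it is not, since a packing may put substitutes in the same round. The following theorem repairs any packing without looking at the objective. Here $F$ is the multilinear extension of $f$.

\begin{theorem}\label{thm:shuffle}
Let $B_1,\dots,B_w$ be disjoint independent sets of a matroid, with union $R$. In expected polynomial time one can sample disjoint independent sets $I_1,\dots,I_w\subseteq R$ such that, for every $t\in[w]$ and every nonnegative monotone submodular $f$,
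\[
\E f(I_t)\ \ge\ \Big(1-\frac3{\sqrt w}\Big)F\Big(\frac{\one_R}{w}\Big).
\]
\end{theorem}

One consequence is a ratio of $1-\frac1e-O(1/\sqrt w)$ for the welfare problem above (Corollary~\ref{cor:welfare}), which improves on $\frac12-\epsilon$ for large $w$. Another is that the obstruction in Theorem~\ref{thm:hard} disappears for cardinality constraints.

\begin{theorem}\label{thm:uniform}
For every fixed $\epsilon>0$, MRSW with arbitrary delays has a $(1-\frac1e-\epsilon)$-approximation on uniform matroids of any rank, and on all matroids of rank bounded by a constant.
\end{theorem}

For uniform matroids the constant $1-\frac1e$ is optimal, already without blocking~\cite{Fei98}. Finally, a simpler algorithm improves on $0.3996$ for unrestricted instances.

\begin{theorem}\label{thm:general}
For every $\epsilon>0$, MRSW has a $(1-e^{-(1-1/e)}-\epsilon)$-approximation. Here $1-e^{-(1-1/e)}>0.468$.
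\end{theorem}

Proofs that are not given in the main text appear in the Appendix.

\section{Preliminaries on Submodular Functions, Matroids and Schedules}

\paragraph{Continuous extensions.}
We write $f(i\mid S)=f(S+i)-f(S)$, $x(S)=\sum_{i\in S}x_i$ and $a_+=\max\{a,0\}$. By $R\sim x$ we mean that $R$ contains each $i$ independently with probability $x_i$. The multilinear extension is $F(x)=\E_{R\sim x}f(R)$. It satisfies $\partial_iF\ge0$, $\partial_i\partial_jF\le0$, and $F(cx)\ge cF(x)$ for $c\in[0,1]$. By multilinearity, for $i\ne j$ and $\theta\ge0$,
\begin{equation}\label{eq:swap}
F(y+\theta\one_i-\theta\one_j)-F(y)\ \ge\ \theta\,\partial_iF(y)-\theta\,\partial_jF(y).
\end{equation}
The concave closure $f^+(x)$ is the largest value of $\E f(O)$ over random sets $O$ with marginals $x$.

\begin{lemma}[Continuous greedy \cite{CCPV11,ASW16}]\label{lem:cg}
Let $\Q\subseteq[0,1]^{\A}$ be a down-closed polytope over which linear functions can be maximized in polynomial time. In time polynomial in the input size and $1/\epsilon$, one can find a random $x\in\Q$ with $\E F(x)\ge(1-\frac1e-\epsilon)\max_{z\in\Q}f^+(z)$.
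\end{lemma}

The comparison with $f^+$ holds because the analysis only uses $\langle\nabla F(y),z\rangle\ge f^+(z)-F(y)$. We will also use the next fact, which follows from $g(X)\ge g(0)+X(g(1)-g(0))$.

\begin{fact}\label{fact:bern}
If $X$ is a nonnegative integer random variable with mean $y\le1$, and $g$ is convex on the nonnegative integers, then $\E g(X)\ge(1-y)g(0)+yg(1)$.
\end{fact}

\paragraph{Exchange maps.}
We delete all loops from the input, and write $\PM(\M)$ for the matroid polytope. The following is a form of Brualdi's exchange lemma (see~\cite{Sch03}).

\begin{lemma}\label{lem:exchange}
For independent sets $B,I$ one can compute an injective partial map $\pi:B\to I$ that is the identity on $B\cap I$ and has the following property. For $i\in B\setminus I$, the set $I+i-\pi(i)$ is independent if $\pi(i)$ is defined, and $I+i$ is independent otherwise.
\end{lemma}
\begin{proof}
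Let $X\subseteq B\setminus I$ consist of elements spanned by $I$, and let $N$ be the set of elements of $I\setminus B$ on their fundamental circuits. The independent set $X\cup(B\cap I)$ is spanned by $N\cup(B\cap I)$, so $|N|\ge|X|$. Now apply Hall's theorem.
\end{proof}

We fix a deterministic rule for computing $\pi$, and call the result the {\em exchange map} from $B$ to $I$.

\paragraph{Stationary schedules.}
A random schedule $(O_t)_{t\in\mathbb Z}$ is {\em stationary} if its law is invariant under time shifts. It then satisfies $\Pro(i\in O_0)\le1/d_i$. Let $\opt$ be the supremum of $\E f(O_0)$ over stationary schedules. Any schedule of $T$ rounds becomes stationary if we append $d_{\max}$ empty rounds, repeat periodically, and shift uniformly at random. Hence
\begin{equation}\label{eq:opt}
\OPT(T)\le(T+d_{\max})\,\opt\le T\cdot\opt+d_{\max}f(\A).
\end{equation}
It therefore suffices to collect $\alpha\cdot\opt$ in expectation in every round.

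\section{Shuffling Disjoint Independent Sets}

We first note that some loss in Theorem~\ref{thm:shuffle} is unavoidable.

\begin{remark}
The edge set $R$ of $K_4$ is the union of two spanning trees. Let $f(S)$ be $|S|$ plus the number of perfect matchings that $S$ meets. Then $2F(\one_R/2)=10.5$. Two disjoint forests with six edges in total are both Hamiltonian paths, and have total value $10$. With at most five edges the total is also at most $10$.
\end{remark}

We would like every element to enter each set $I_t$ at rate about $1/w$, and to leave it at rate at most about $1$. The difficulty is that an element can leave for two reasons: it may move to another set, or it may be displaced by a newcomer. Treating these as separate events doubles the departure rate. We merge them by letting the displaced element move on immediately, which creates a chain of exchanges. A chain must not visit a set twice, so we cut chains short. Random destinations ensure that few cuts are needed.

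For an element $i\in I_t$, write $\home(i)=t$. An element that lies in none of the sets has no home.

\begin{algorithm}[\textsc{shuffle}]\label{alg:shuffle}
Start with $I_1=\dots=I_w=\emptyset$. At each point of a Poisson process of rate $|R|$ on $[0,\ln\sqrt w]$, do the following.
\begin{enumerate}
\item Draw a uniform permutation $\sigma$ of $[w]$, and set $\dest(i)=\sigma(j)$ for $i\in B_j$. Let $\pi$ be the union over $j$ of the exchange maps from $B_j$ to $I_{\sigma(j)}$.
\item Mark each element independently with probability $1/\sqrt w$. Call $i$ {\em returning} if it has a home and, for some $a\ge0$, the elements $\pi(i),\dots,\pi^a(i)$ are defined and unmarked and $\dest(\pi^a(i))=\home(i)$. Call $i$ {\em active} if it is neither marked nor returning.
\item The {\em chains} are the components of the digraph with arcs $i\to\pi(i)$, restricted to the active elements. Pick a uniform element of $R$. If it is the first element of a chain $(i_1,\dots,i_\ell)$, then {\em execute} this chain: remove $i_1,\dots,i_\ell$ and $\pi(i_\ell)$ from their homes, where these exist, and insert each $i_a$ into $I_{\dest(i_a)}$.
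\end{enumerate}
\end{algorithm}

\subsection{Correctness and rounding guarantee}

\begin{lemma}\label{lem:correct}
Every chain is a path. Executing it adds at most one element to each $I_t$ and removes at most one, and the sets remain disjoint and independent.
\end{lemma}
\begin{proof}
Since the sets $I_t$ are disjoint, $\pi$ is injective, and $\home(\pi(i))=\dest(i)$ whenever $\pi(i)$ is defined. So each component is a path or a cycle. On a cycle of unmarked elements every element is returning, which rules out cycles.

For a chain $(i_1,\dots,i_\ell)$, consider the list $\home(i_1),\dest(i_1),\dots,\dest(i_\ell)$, omitting the first entry if it is undefined. A repetition would give $\home(i_a)=\dest(i_b)$ for some $a\le b$, and $i_a$ would be returning. So the entries are distinct. The home of $i_1$ only loses $i_1$. The set $I_{\dest(i_a)}$ gains $i_a$ and loses $\pi(i_a)$ if it is defined, so it remains independent by Lemma~\ref{lem:exchange}. Every inserted element has left its old home, so the sets remain disjoint.
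\end{proof}

The tuple $(I_1,\dots,I_w)$ is a finite Markov chain in continuous time. Since each chain is picked with probability $1/|R|$, the rate of any change equals the expected number of chains that would cause it.

\begin{lemma}\label{lem:rates}
Let $w\ge9$ and $\lambda=(1-2/\sqrt w)/w$. In every state, each $j\in I_t$ leaves $I_t$ at rate at most $1-\lambda$, and each $i\in R\setminus I_t$ enters $I_t$ at rate at least $\lambda$.
\end{lemma}
\begin{proof}
If $j$ is active, only its own chain removes it. If $j$ is inactive, only a chain that ends at $\pi^{-1}(j)$ removes it. If $\dest(j)=t$, then $\pi(j)=j$ and $j$ is inactive, so no chain removes it. Thus $j$ leaves at rate at most $1-1/w\le1-\lambda$.

The element $i$ enters at rate $\Pro(\dest(i)=t\text{ and }i\text{ is active})$. Condition on $\dest(i)=t$, an event of probability $1/w$. It suffices to show that $i$ is then returning with probability at most $1/\sqrt w$. We may assume that $i$ has a home $u$, and then $u\ne t$. Let $a^*\ge1$ be the least $a$ with $\dest(\pi^a(i))=u$, or $\infty$ if there is none.

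Follow the walk $i,\pi(i),\pi^2(i),\dots$, and expose a value $\sigma(j)$ only when the walk first meets $B_j$. This value determines $\pi$ on $B_j$. The first $a$ steps expose at most $a$ values besides $t$, and each is uniform among the values not yet seen. Hence $\Pro(a^*\le a)\le a/(w-1)$. In other words, $a^*$ stochastically dominates the uniform distribution on $[w-1]$.

If $a^*<\infty$, then $i,\pi(i),\dots,\pi^{a^*}(i)$ are distinct. Indeed, by injectivity the first repeated element would be $i$, whose predecessor has destination $u$. For $i$ to be returning, the last $a^*$ of these elements must be unmarked. The marks are independent of $\sigma$, so this has probability at most
\[
\frac1{w-1}\sum_{a\ge1}\Big(1-\frac1{\sqrt w}\Big)^a=\frac{\sqrt w-1}{w-1}\le\frac1{\sqrt w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
The claim is trivial for $w<9$. Otherwise run \textsc{shuffle}, which makes $|R|\ln\sqrt w$ steps in expectation. Fix $t$, let $I$ be the value of $I_t$ at time $\tau$, and put
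\[
\theta=\frac{e^{\tau}}{\sqrt w},\qquad y_\tau=\theta\one_I+(1-\theta)\lambda\one_R .
\]
Between jumps, $F(y_\tau)$ changes at rate $\theta\langle\nabla F(y_\tau),\one_I-\lambda\one_R\rangle$. By Lemma~\ref{lem:correct}, a jump raises at most one coordinate of $y_\tau$ by $\theta$ and lowers at most one by $\theta$. By~\eqref{eq:swap}, Lemma~\ref{lem:rates} and $\nabla F\ge0$, the jumps contribute a drift of at least
\[
\theta\lambda\sum_{i\in R\setminus I}\partial_iF(y_\tau)-\theta(1-\lambda)\sum_{j\in I}\partial_jF(y_\tau)
=-\theta\langle\nabla F(y_\tau),\one_I-\lambda\one_R\rangle .
\]
So $\E F(y_\tau)$ is nondecreasing. At the final time $\theta=1$, and therefore
\[
\E f(I_t)\ \ge\ F(y_0)=F\Big(\Big(1-\frac1{\sqrt w}\Big)\lambda\one_R\Big)\ \ge\ \Big(1-\frac3{\sqrt w}\Big)F\Big(\frac{\one_R}w\Big).\qedhere
\]
\end{proof}

\section{Matroid Recurrent Submodular Welfare}

\subsection{Long delays}

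To apply \textsc{shuffle} to a random set, we must first pack most of that set into $w$ independent sets.

\begin{lemma}[Packing]\label{lem:pack}
Let $\gamma\in(0,1]$, let $y\in[0,1]^{\A}$ satisfy $y/w\in\PM(\M)$, and let $R\sim y$. In time polynomial in $k$ and $w$, one can find $w$ disjoint independent subsets of $R$ whose union $R'$ satisfies $\E F(\gamma\one_{R'})\ge(1-1/\sqrt w)F(\gamma y)$.
\end{lemma}

We describe the scheduling algorithm in a slightly more general setting, which is needed for Theorem~\ref{thm:uniform}. There are $P$ {\em types} of rounds, and round $t$ has type $s\in[P]$ if $t\equiv s\pmod P$. Type $s$ has its own function $f_s$ and its own matroid $\M_s$, which may have loops. Define
\[
\Q=\Big\{(x^1,\dots,x^P):\ x^s\in\PM(\M_s)\ \ \forall s,\quad \sum_{s}x_i^s\le\frac P{d_i}\ \ \forall i\Big\}.
\]

\begin{algorithm}[\textsc{interleaved-shuffle}]
Given $x\in\Q$ and $d\le\min_id_i$, let $w=\lceil(d/P)^{2/3}\rceil$ and divide time into blocks of $wP$ rounds. For each arm $i$, let $q_i=\lceil d_i/(wP)\rceil+1$ and draw an independent uniform offset $r_i$ modulo $q_i$. In block $b$:
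\begin{enumerate}
\item Each arm with $b\equiv r_i\pmod{q_i}$ independently joins at most one of the sets $R_1,\dots,R_P$. It joins $R_s$ with probability $d_ix_i^s/P$.
\item For each $s$, apply Lemma~\ref{lem:pack} to $R_s$, $f_s$ and $\M_s$ with $\gamma=1/w$. Then apply \textsc{shuffle}, and play the resulting sets in the $w$ rounds of type $s$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:round}
Suppose that $\delta=(P/d)^{1/3}<\frac17$. Then \textsc{interleaved-shuffle} respects the delays, and each round of type $s$ has expected reward at least $(1-7\delta)F_s(x^s)$.
\end{lemma}
\begin{proof}
An arm $i$ is played at most once in a block. Two of its plays are separated by at least $q_i-1$ full blocks, and hence by at least $d_i$ rounds.

In a fixed block, $R_s\sim y$ with $y_i=d_ix_i^s/(Pq_i)$. Since $d_i\le wPq_i\le d_i+2wP$, we have $(1-2wP/d)\,x^s\le y/w\le x^s$. The upper bound shows that Lemma~\ref{lem:pack} applies. Together with Theorem~\ref{thm:shuffle}, it gives an expected reward of at least
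\[
\Big(1-\frac3{\sqrt w}\Big)\Big(1-\frac1{\sqrt w}\Big)F_s\Big(\frac yw\Big)\ge\Big(1-\frac4{\sqrt w}-\frac{2wP}d\Big)F_s(x^s).
\]
Finally, $4/\sqrt w\le4\delta$ and $2wP/d\le2\delta+2\delta^3\le3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We may assume that $d^{-1/3}<\frac17$, since otherwise the claimed ratio is negative. Take $P=1$. The marginals of any stationary schedule lie in $\Q$, so $\max_{z\in\Q}f^+(z)\ge\opt$. Apply Lemma~\ref{lem:cg} with $\epsilon=d^{-1/3}/2$, and round the result by Lemma~\ref{lem:round}. Every round collects at least
\[
\Big(1-\frac1e-\frac{d^{-1/3}}2\Big)\big(1-7d^{-1/3}\big)\,\opt\ \ge\ \Big(1-\frac1e-5d^{-1/3}\Big)\opt
\]
in expectation. The theorem follows from~\eqref{eq:opt}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:long} also allows arms that are never blocked. An arm of delay $1$ is equivalent to $d$ parallel copies of delay $d$, where $f$ is evaluated on the set of underlying arms.
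\end{remark}

\begin{corollary}\label{cor:welfare}
The problem of choosing $w$ disjoint independent sets to maximize $\sum_tf(I_t)$ has a randomized polynomial-time algorithm with ratio $1-\frac1e-O(1/\sqrt w)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:cg} to $\{x\in\PM(\M):x\le\one/w\}$. This polytope contains the marginals of a uniformly chosen set of an optimal solution. Then apply Lemma~\ref{lem:pack} with $y=wx$ and $\gamma=1/w$, followed by Theorem~\ref{thm:shuffle}.
\end{proof}

\subsection{Arbitrary delays}

When the rank is bounded, only a bounded number of arms can be played frequently. We can guess a periodic schedule for them, which leaves a problem with $P$ types and long delays. When the matroid is uniform of large rank, Lemma~\ref{lem:pack} alone suffices. These observations lead to Theorem~\ref{thm:uniform}, which is proved in Appendix~\ref{app:uniform}.

For general matroids we combine the schedule of~\cite{PC21} with a variant of the process of~\cite{GKSS26}. The interleaved schedule supplies the Poisson clocks.

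\begin{algorithm}[\textsc{interleaved-swap}]
Offer each arm $i$ once every $d_i$ rounds, starting from an independent uniform offset. In each round, an offered arm is selected with probability $d_i(1-e^{-1/d_i})$. A selected arm receives a Poisson process of rate $1/d_i$ on $[0,1]$, conditioned to be nonempty. Start from $I=\emptyset$ and scan the points in increasing order. At a point $\tau$ of arm $i$, replace $I$ by the independent set $I'$ among $I$, $I+i$ and $I+i-j$ (for $j\in I$) that maximizes $F(e^{\tau-1}\one_{I'})$. Play the final set.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Only offered arms are played, so the delays are respected. In a fixed round, the points of the arms form independent, unconditioned Poisson processes of rates $1/d_i$. Let $\theta=e^{\tau-1}$ and $y=\theta\one_I$, and let $g_i\ge0$ be the increase in $F(y)$ that a point of arm $i$ would cause.

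For any independent set $O$, the exchange map from $O$ to $I$ and~\eqref{eq:swap} give
\[
\sum_{i\in O}g_i\ \ge\ \theta\sum_{i\in O\setminus I}\partial_iF(y)-\theta\sum_{j\in I\setminus O}\partial_jF(y).
\]
Take $O=O_0$ from a stationary schedule, so that $\sum_ig_i/d_i\ge\E_O\sum_{i\in O}g_i$. Between points, $F(y)$ grows at rate $\theta\sum_{j\in I}\partial_jF(y)$. The total drift is therefore at least
\[
\theta\,\E_O\sum_{i\in O}\partial_iF(y)\ \ge\ \theta\big(\E f(O)-F(y)\big).
\]
So $\phi(\tau)=\E F(y)$ satisfies $\phi'\ge e^{\tau-1}(\opt-\phi)$ and $\phi(0)=0$. Since $\int_0^1e^{\tau-1}d\tau=1-\frac1e$, the expected reward $\phi(1)$ is at least $(1-e^{-(1-1/e)})\opt$.

The values of $F$ are estimated by sampling. With $\mathrm{poly}(k/\epsilon)$ samples, the chosen set falls short of the best one by at most $\frac{\epsilon}{2k}f(I+i)$ in expectation. At every time $\tau$ we have $\E f(I)\le\opt$, because stopping at $\tau$ in all rounds gives a stationary schedule. Also $f(\{i\})/d_i\le\opt$. So sampling lowers $\phi'$ by at most $\epsilon\cdot\opt$.
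\end{proof}

\section{Hardness of Approximation}

Consider arms of delay $m$, and a function $f$ that hides a partition of them into $m$ valuable classes. An algorithm that cannot find the classes still obtains $1-(1-\frac1m)^m\approx1-\frac1e+\frac1{2em}$ times the optimum. To get below $1-\frac1e$, the matroid must force a further loss that exceeds this surplus. An APX-hardness result with an unspecified gap would not be enough. We need a scheduling gap that is an arbitrarily large multiple of $1/m$.

\subsection{A scheduling gap for linear rewards}

Divide time into {\em epochs} of $m$ rounds, and call the first $J$ rounds of each epoch its {\em service rounds}. The instances below have $n(m-J)$ special arms of weight $1$, called {\em fillers}. A schedule is {\em regular} if it has the following properties.
\begin{itemize}
\item It is periodic, with a period that is a multiple of $m$.
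\item Service rounds contain no fillers. Every other round consists of $n$ fillers, and each filler is played once per epoch, always in the same position.
\item It remains a schedule when all epochs are rearranged by the same permutation, provided that the service rounds still form an interval.
\end{itemize}

\begin{lemma}\label{lem:gap}
For every $\Gamma>0$ there are positive integers $J,c_0$ such that the following holds for all sufficiently large multiples $m$ of $J$. Consider a graphic matroid of rank $n$ with delays in $[m-J,c_0m]$, whose arms are $n(m-J)$ fillers and other arms of total weight at most $c_0n$. Given such an instance and a rational $\Lambda\in[n(m-J+1),n(m+c_0)]$, it is NP-hard to distinguish between:
\begin{description}
\item[Yes:] some regular schedule collects average weight at least $\Lambda$ per epoch;
\item[No:] every stationary schedule collects expected weight at most $\Lambda-\Gamma n$ per epoch.
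\end{description}
\end{lemma}

The reduction is from Max-Cut. At each vertex, heavy arms with coprime periods force the load to fluctuate by about $\sqrt J$ from epoch to epoch. An arm that represents an edge can be played for free when one of its endpoints is underloaded. So it pays to have the overloaded vertices form one side of a large cut.

\subsection{Hiding the schedule}

Let $\varphi_q(s)=1-(1-s/q)_+^q$. The next lemma is a water-filling version of the smoothing used in~\cite{MSV08,Von13}. For $a\in\mathbb R_{\ge0}^q$ we write $|a|=\sum_\kappa a_\kappa$.

\begin{lemma}\label{lem:smooth}
For every $q\ge2$ and $\eta>0$ there is a Lipschitz function $h_q:\mathbb R^q_{\ge0}\to[0,1]$ such that:
(i) its right partial derivatives are nonnegative, and nonincreasing in every coordinate;
(ii) $h_q(a)\ge\min\{1,a_\kappa\}-\eta$ for every $\kappa$;
(iii) $h_q(a)=\varphi_q(|a|)$ whenever $\max_\kappa a_\kappa\le|a|/q+\eta$.
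\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gap} with $\Gamma=6K+12$. We show that an $\alpha$-approximation for delays in $[m-J,c_0m]$, with $\alpha=1-\frac1e-\frac Km$, solves the gap problem with one-sided error. The theorem follows by replacing $K$ with $2K$, and taking $m\le2d$ to be the least multiple of $J$ with $m-J\ge d$. Below, $m$ is a large constant, $\eta$ is a constant much smaller than $1/m$, and $n\to\infty$.

\smallskip\noindent{\em The public function.}
Take the direct sum of $n$ copies of the instance, which is again graphic. Define
\[
v=\frac\Lambda m,\qquad X_1=\frac{n(m-J)}m,\qquad X_2=v-X_1,\qquad q_1=m,\qquad q_2=\frac mJ .
\]
Then $n/m\le X_2\le(J+c_0)n/m$. For large $m$ we also have $v\le2n$ and $X_j/q_j\le n/m$ for $j=1,2$. For a set $S$ of arms, let $\mu_1(S)$ and $\mu_2(S)$ be the total weights of its fillers and of its other arms, each divided by the number $n$ of copies. The function
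\[
\bar f(S)=\sum_{j=1,2}X_j\,\varphi_{q_j}\big(\mu_j(S)/X_j\big)
\]
is monotone submodular and easy to evaluate. We run the algorithm on $\bar f$ for $T$ rounds, where $T\ge2md_{\max}$ is a polynomial in $n$ so large that the additive term is at most $\eta vT$. We abort the run if it exceeds $1/\eta$ times the bound on its expected time.

\smallskip\noindent{\em The No case.}
By the first inequality in~\eqref{eq:opt}, applied to the weights of each copy, the time average of $\mu_1(A_t)+\mu_2(A_t)$ in any schedule is at most
\[
\Big(1+\frac{d_{\max}}T\Big)\frac{\Lambda-\Gamma n}m\le v-\frac{(\Gamma-1)n}m .
\]
For all $s\ge0$ we have $\varphi_q(s)\le1-e^{-s}+\frac1q\le1-\frac2e+\frac se+\frac1q$. So the average reward under $\bar f$ is at most
\begin{equation}\label{eq:no}
\Big(1-\frac1e\Big)v-\Big(\frac{\Gamma-1}e-2\Big)\frac nm\ \le\ \Big(\alpha-\frac1m\Big)v .
\end{equation}

\smallskip\noindent{\em The Yes case.}
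We define a random function $f$, which is used only in the analysis. Split the epoch into $q_2$ intervals of length $J$. Independently in each copy, shift the regular schedule by a uniform number of epochs modulo its period. Then rearrange its epochs by a permutation that is uniform among those mapping the service rounds onto one of the $q_2$ intervals. Together these form the {\em hidden schedule}.

The {\em class} of a filler is its position in the epoch. The class of any other arm is the index of the service interval of its copy. Classes are uniform on $[q_1]$ and $[q_2]$ respectively, and are independent across copies. Let $a^j_\kappa(S)$ be the contribution of class $\kappa$ to $\mu_j(S)/X_j$, and put
\[
f(S)=\sum_{j=1,2}X_j\,h_{q_j}\big(a^j(S)\big).
\]
By Lemma~\ref{lem:smooth}, $f$ is monotone submodular, $f(\emptyset)=0$ and $f\le v$.

Let $O_t$ be round $t$ of the hidden schedule. For each $j$, the vector $a^j(O_t)$ is supported on a single coordinate, which is determined by $t$. This coordinate is an average of $n$ independent variables in $[0,c_0m]$. Its mean is at least $1$, because each copy plays a uniformly random round of the regular schedule. By Lemma~\ref{lem:smooth}(ii), $\E f(O_t)\ge(1-2\eta)v$ for large $n$. So the algorithm, run on $f$, has expected average reward at least $(\alpha-3\eta)v$.

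For a fixed set $S$, each $a_\kappa^j(S)$ is also an average of $n$ independent variables in $[0,c_0m]$, with mean $|a^j(S)|/q_j$. By Hoeffding's inequality and Lemma~\ref{lem:smooth}(iii), $f(S)=\bar f(S)$ with probability $1-e^{-\Omega(n)}$. The run on $\bar f$ is independent of the classes, and it queries or plays polynomially many sets. So with probability at least $1-2\eta$ it is not aborted, it coincides with the run on $f$, and it has the same reward. Its expected average reward is therefore at least $(\alpha-5\eta)v\ge(\alpha-\frac1{4m})v$.

Since rewards are at most $v$, the average reward exceeds $(\alpha-\frac1{2m})v$ with probability at least $\frac1{4m}$. By~\eqref{eq:no}, this never happens in the No case. Repeating the run places the gap problem in RP.
\end{proof}

\section*{Conclusion and Further Directions}

Adding a matroid constraint to RSW costs almost nothing when the delays are long or the matroid is uniform. In general it pushes the approximation threshold strictly below $1-\frac1e$.

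We have not determined the threshold for unrestricted delays, which lies between $0.468$ and $1-\frac1e-\delta$. Our constant $\delta$ is very small. For delays at least $d$, the order of the loss lies between $\omega(1/d)$ and $O(d^{-1/3})$. The reduction uses many different delays, so $1-\frac1e$ may be attainable when all delays are equal. Knapsack constraints remain open. So does a bandit version of Theorem~\ref{thm:long}, where the obstacle is that continuous greedy evaluates $f$ on sets that cannot be played.

\appendix

\section{Matroid Recurrent Submodular Welfare: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:pack}}

The unions of $w$ independent sets form a matroid. Its independent sets can be recognized and partitioned in polynomial time~\cite{Sch03}. Let $\rk_w$ be its rank function, and let $\delta=1/\sqrt{2\pi w}$. We first show that
\begin{equation}\label{eq:union}
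\E\rk_w(R\cap S)\ge(1-\delta)\,y(S)\qquad\text{for every }S\subseteq\A .
\end{equation}

Let $x=y/w$, and let parallel copies of each $i\in S$ arrive as a Poisson process of rate $x_i$ on $[0,w]$. Put each copy into the first of $w$ bins that does not span it, and discard it if there is none. Let $L_j(\tau)$ be the expected number of copies in the first $j$ bins at time $\tau$, with $L_0=0$.

A copy that is not spanned by bin $j$ lands in one of the first $j$ bins. Since $x\in\PM(\M)$, the total rate of the arms spanned by bin $j$ is at most the size of that bin. Therefore
\[
L_j'\ge x(S)-(L_j-L_{j-1}).
\]
The functions $x(S)\,\E\min\{\mathrm{Poisson}(\tau),j\}$ satisfy these relations with equality, and they vanish at $\tau=0$. By induction on $j$ and Gr\"onwall's inequality, they are lower bounds on $L_j$. So
\[
L_w(w)\ \ge\ x(S)\,w\Big(1-\frac{e^{-w}w^w}{w!}\Big)\ \ge\ (1-\delta)\,y(S).
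\]
The largest number of copies that fit into $w$ bins is a matroid rank function, so it is concave in the number of copies of each arm. That number has mean $y_i\le1$. By Fact~\ref{fact:bern}, replacing these numbers one at a time by Bernoulli variables does not decrease the expectation. This proves~\eqref{eq:union}.

The rest adapts an argument of~\cite{CVZ14}. The function $h(S)=F(\gamma\one_S)$ is monotone submodular, and $\E h(R)=F(\gamma y)$. Identify $\A$ with $[k]$ and let $c_i=\E\,h(i\mid R\cap[i-1])$, so that $\sum_iy_ic_i=\E h(R)$. Let $R'\subseteq R$ be the output of the greedy algorithm in the union matroid for the weights $c$, with ties broken in a fixed way. By~\eqref{eq:union},
\[
\E\,c(R')=\int_0^\infty\E\rk_w\big(R\cap\{i:c_i>u\}\big)\,du\ \ge\ (1-\delta)\sum_iy_ic_i .
\]
By submodularity, $h(R')\ge\sum_{i\in R'}h(i\mid R\cap[i-1])$. Given $i\in R$, both the indicator of $i\in R'$ and the marginal $h(i\mid R\cap[i-1])$ are nonincreasing functions of $R-i$. Harris's inequality then gives $\E h(R')\ge\E\,c(R')$. This last step holds for any fixed greedy order.

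The algorithm uses independent sample averages $\hat c_i$ in place of $c_i$. Each sample can be taken to be $\gamma f(i\mid Z\cap[i-1])$ with $Z\sim\gamma y$, which lies in $[0,h(\{i\})]$. Polynomially many samples give $\E|\hat c_i-c_i|\le h(\{i\})/(4k\sqrt w)$. Since $y_ih(\{i\})\le\E h(R)$, the additional loss is at most
\[
2\sum_iy_i\,\E|\hat c_i-c_i|\le\frac{\E h(R)}{2\sqrt w}.
\]
The lemma follows because $\delta+1/(2\sqrt w)\le1/\sqrt w$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Let $K>7$ be an integer and let $r$ be the rank. We obtain the ratio $1-\frac1e-O(1/K)$.

\paragraph{Uniform matroids with $r\ge K^2$.}
Find $x$ by Lemma~\ref{lem:cg}, subject to $x(\A)\le r$ and $x_i\le1/d_i$. Offer each arm once every $d_i$ rounds from an independent uniform offset, and keep each offer with probability $d_ix_i$. In each round this gives a set $R\sim x$. Apply Lemma~\ref{lem:pack} to the uniform matroid of rank one, with $w=r$, $y=x$ and $\gamma=1$. We obtain at most $r$ arms, of expected value at least $(1-1/K)F(x)$.

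\paragraph{Bounded rank.}
It remains to treat an arbitrary matroid of constant rank $r$. As in~\cite{KI18}, we separate frequent arms from rare ones. Define constants by $D_0=1$ and
\[
\ell_j=KD_j,\qquad n_j=2^{rD_j\ell_j},\qquad P_j=(K+1)n_j(\ell_j+D_j),\qquad D_{j+1}=K^3P_j .
\]
A {\em guess} consists of an index $0\le j<K$, a set $H$ of at most $rD_j$ arms, and a sequence $H_1,\dots,H_P\subseteq H$ with $P\le P_j$ whose periodic repetition is a schedule. There are polynomially many guesses. Each defines an instance with $P$ types on the arms $\A\setminus H$. It has delays $\max\{d_i,D_{j+1}\}$, and
\[
f_s(S)=f(H_s\cup S)-f(H_s),\qquad \M_s=(\M/H_s)\,|\,(\A\setminus H).
\]

For each guess, apply Lemma~\ref{lem:cg} to $\sum_sf_s$ on $P$ disjoint copies of $\A\setminus H$, over the polytope $\Q$. Keep the guess with the largest value of $\frac1P\sum_s(f(H_s)+F_s(x^s))$. These values can be estimated to small relative error, with high probability, by sampling marginals as in the proof of Lemma~\ref{lem:pack}. Run \textsc{interleaved-shuffle} with $d=D_{j+1}$, and add $H_s$ to each round of type $s$. By Lemma~\ref{lem:round}, this loses at most a fraction $7/K$. Discarding a uniform number of initial rounds from $\{0,\dots,P-1\}$ makes the guarantee hold in every round.

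We now show that some guess is good. Fix a stationary schedule $(O_t)$ and let $z_i=\Pro(i\in O_0)$. The $K$ sets $C_j=\{i:1/D_{j+1}<z_i\le1/D_j\}$ are disjoint. By submodularity, $\sum_j(f(O_0)-f(O_0\setminus C_j))\le f(O_0)$. So for some $j$,
\[
\E f(O_0\setminus C_j)\ge(1-1/K)\,\E f(O_0).
\]
Let $H=\{i:z_i>1/D_j\}$ and $L=\{i:z_i\le1/D_{j+1}\}$. Since $z(\A)\le r$, we have $|H|\le rD_j$. Every arm of $H$ has delay less than $D_j$.

Write $\ell=\ell_j$ and $N=Kn_j$. The {\em pattern} $(O_1\cap H,\dots,O_\ell\cap H)$ takes at most $n_j$ values $\omega$, with probabilities $p_\omega>0$. Concatenate $\lceil Np_\omega\rceil$ copies of each pattern, with $D_j$ empty rounds after each copy. This is a guess $H_1,\dots,H_P$ with $N\ell\le P\le P_j=(1+1/K)^2N\ell$.

Suppose that position $s$ is the $u$-th round of a copy of $\omega$. With probability $Np_\omega/\lceil Np_\omega\rceil$, draw $O'_s$ from the law of $O_u\cap L$ conditioned on $\omega$. Otherwise, and at the inserted empty rounds, let $O'_s=\emptyset$. Then $O'_s$ is independent in $\M_s$. For $i\in L$,
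\[
\sum_s\Pro(i\in O'_s)=N\ell z_i\le\frac P{\max\{d_i,D_{j+1}\}},
\]
so the marginals of $(O'_s)$ lie in $\Q$. Moreover,
\[
\frac1P\sum_s\E f(H_s\cup O'_s)\ \ge\ \frac{N\ell}P\,\E f(O_0\setminus C_j)\ \ge\ \Big(1-\frac3K\Big)\E f(O_0).
\]
By Lemma~\ref{lem:cg}, the expected value found for this guess is at least $(1-\frac1e-O(1/K))\,\E f(O_0)$. Taking the supremum over stationary schedules completes the proof. \qed

\section{Hardness of Approximation: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}

By~\cite{BK99}, there is $\gamma>0$ such that, given a cubic graph on $n$ vertices and an integer $C$, it is NP-hard to distinguish a maximum cut of at least $C$ from one of at most $C-\gamma n$. Replace every edge by the same large even number of parallel edges. We may then assume that $G=(V,E)$ is $\Delta$-regular for an even constant $\Delta$, that $0\le C\le|E|$, and that the maximum cut $c$ satisfies either $c\ge C$ or $c\le C-2(\Gamma+2)n$. If $e(U)$ is the number of edges inside $U\subseteq V$, then
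\begin{equation}\label{eq:edges}
|E|-e(U)=\frac\Delta2(n-|U|)+\frac{\cut(U)}2 .
\end{equation}

\paragraph{The instance.}
Let $J=4\Delta^4$ and $s=(J-\Delta)/2$. Choose distinct primes $p_1,\dots,p_J\ge2\Delta J$, and let $Q=\prod_jp_j$ and $W=JQ^2$. Let $m\ge J^2+J$ be a multiple of $J$. The matroid is the graphic matroid of the following multigraph on $V$ and a new vertex $o$. Each edge of $G$ is a {\em link}, with delay $m-J$ and weight $1$. For each $u\in V$ there are the following arms, all parallel edges from $u$ to $o$:
\begin{itemize}
\item $m-J$ {\em fillers}, with delay $m$ and weight $1$;
\item $s$ {\em spares}, with delay $m-J$ and weight $1$;
\item for each $j\in[J]$, a group of $(p_j-1)/2$ {\em clocks}, with delay $p_jm$ and weight $W$.
\end{itemize}
Let $Z$ be a sum of independent Bernoulli variables with means $(p_j-1)/(2p_j)$ for $j\in[J]$. Define
\[
\nu=\E Z,\qquad\beta=\E\Big(Z-\frac J2\Big)_+,\qquad Y=n\Big(m-\frac J2-\beta+W\nu\Big),\qquad\Lambda=Y+\frac C2-n .
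\]
The bounds on weights, delays and $\Lambda$ in the lemma hold for some $c_0$ that does not depend on $m$ or $n$. We prove that some regular schedule collects at least $Y+c/2-n$ per epoch, and that no stationary schedule collects more than $Y+c/2+n$. The lemma follows from these two bounds.

\paragraph{A regular schedule.}
Let $(V_0,V_1)$ be a maximum cut. Outside the service rounds, each vertex plays its fillers in a fixed order. Assign the clocks of group $j$ bijectively to residues modulo $p_j$. At vertices of $V_0$ use the residues $1,\dots,(p_j-1)/2$, and at vertices of $V_1$ use $(p_j+1)/2,\dots,p_j-1$. A clock of group $j$ is played in service round $j$ of the epochs that have its residue.

Fix an epoch, and let $N_u$ be the number of clocks played at $u$. The vertex $u$ has $J-N_u$ free service rounds, and it plays $\min\{s,J-N_u\}$ spares in them. Let $U=\{u:N_u>(J-\Delta)/2\}$. A vertex outside $U$ still has at least $\Delta$ free rounds. Order the vertices so that $V\setminus U$ comes first and $o$ comes last. Play every link that is not inside $U$ in a free round of its earlier endpoint, using a different round for each link of that endpoint.

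In each round, every vertex is the earlier endpoint of at most one played edge. So the played edges form a forest. Fillers and clocks are exactly periodic. Spares and links appear at most once per epoch, within a fixed interval of $J$ rounds. Hence the delays are respected, also after any allowed rearrangement, and the schedule is regular.

By~\eqref{eq:edges}, the number of arms of weight $1$ played in the epoch is
\begin{equation}\label{eq:yes}
n\Big(m-\frac J2\Big)-\sum_u\Big[\Big(N_u-\frac{J+\Delta}2\Big)_++\frac\Delta2\one_{u\in U}\Big]+\frac{\cut(U)}2 .
\end{equation}
Call the epoch {\em good} if no $p_j$ divides its index and $|N_u-J/2|\ge\Delta/2$ for $u\in V_0$. In a good epoch, the values of $N_u$ on the two sides of the cut sum to $J$, so $U$ is one of the sides. Then~\eqref{eq:yes} equals
\begin{equation}\label{eq:ideal}
n\Big(m-\frac J2\Big)-\sum_u\Big(N_u-\frac J2\Big)_++\frac c2 .
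\end{equation}
In any epoch, \eqref{eq:yes} is smaller than~\eqref{eq:ideal} by at most $\Delta n/2+c/2\le\Delta n$.

Choose the epoch uniformly modulo $Q$. By the Chinese remainder theorem, each $N_u$ is distributed as $Z$. Given that no $p_j$ divides the index, $N_u$ is $\mathrm{Binomial}(J,\frac12)$, and takes each value with probability at most $1/\sqrt J$. So the epoch fails to be good with probability at most $\sum_j1/p_j+\Delta/\sqrt J\le1/\Delta$. The clocks collect $nW\nu$ on average. The average weight per epoch is therefore at least $Y+c/2-n$.

\paragraph{The upper bound.}
Fix a stationary schedule and an epoch. Again let $N_u$ be the number of clock plays at $u$, and now let $U=\{u:N_u>J/2\}$. The edges inside $U\cup\{o\}$ have rank $|U|$. So the arms of weight $1$ among them are played at most $\sum_{u\in U}(m-N_u)$ times in total.

There are $(n-|U|)(m-J+s)+|E|-e(U)$ other arms of weight $1$. Only the $nJ/2$ spares and links can be played more than once in the epoch, and a repeated play must fall in its last $J$ rounds. By stationarity, the expected number of repeated plays is at most $\frac{nJ}2\cdot\frac J{m-J}\le n$. Using~\eqref{eq:edges} and $\cut(U)\le c$, the expected weight of the epoch is at most
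\[
n\Big(m-\frac J2\Big)+\frac c2+n+\sum_u\Big[W\,\E N_u-\E\Big(N_u-\frac J2\Big)_+\Big].
\]
It remains to show that each bracket is at most $W\nu-\beta$.

Fix $u$. A clock $i$ of group $j$ is played at most once in any $p_j$ consecutive epochs. Write its expected number of plays per epoch as $1/p_j-\xi_i$, where $\xi_i\ge0$. Let $\xi$ be the sum of the $\xi_i$ over the clocks at $u$, so that $\E N_u=\nu-\xi$. A given run of $p_j$ epochs contains no play of $i$ with probability exactly $p_j\xi_i$.

Consider $Q$ consecutive epochs. By a union bound, with probability at least $1-Q^2\xi$ every clock at $u$ is played exactly once in each such run within these epochs. On this event, each clock of group $j$ is played exactly in the epochs of one residue class modulo $p_j$.

Fix such an outcome, and choose one of the $Q$ epochs uniformly. By the Chinese remainder theorem, $N_u$ is now a sum of $J$ independent nonnegative integer variables, with means $(p_j-1)/(2p_j)$. Applying Fact~\ref{fact:bern} to each of them shows that the average of $(N_u-J/2)_+$ is at least $\beta$. By stationarity,
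\[
\E\Big(N_u-\frac J2\Big)_+\ \ge\ (1-Q^2\xi)\beta\ \ge\ \beta-W\xi .
\]
The bracket is thus at most $W(\nu-\xi)-\beta+W\xi=W\nu-\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

We remove $\eta$ from every coordinate and pour the total back into the lowest ones. Let $\ell=\ell(a)$ be the unique solution of $\sum_\kappa(\ell-a_\kappa+\eta)_+=q\eta$, and define
\[
b_\kappa=\max\{a_\kappa-\eta,\ell\},\qquad h_q(a)=1-\prod_\kappa(1-b_\kappa)_+ .
\]
We have $\ell\ge0$ and $|b|=|a|$. The level $\ell$ is nondecreasing in $a$, and hence so is $b$. It follows that $b$ and $h_q$ are Lipschitz. Property (ii) holds because $h_q(a)\ge\min\{1,b_\kappa\}$. Under the hypothesis of (iii) the level is $\ell=|a|/q$, and every $b_\kappa$ equals $\ell$, which gives (iii).

For (i), increase $a_\kappa$ slightly. If $a_\kappa-\eta\ge\ell$, then only $b_\kappa$ moves, at unit speed. Otherwise all coordinates of $b$ that equal $\ell$, including $b_\kappa$, rise together at total speed one. In both cases the right derivative of $h_q$ is
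\[
\one_{b_\kappa<1}\prod_{\kappa'\ne\kappa}(1-b_{\kappa'})_+ .
\]
This is nonnegative and nonincreasing in $b$, and therefore in $a$. \qed

\end{document}
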